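# Rational Locking and an Arithmetic Phase Transition for IPA Stochastic Approximation in the GI/G/1 Queue with Lattice Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fu's busy-period algorithm for optimizing a service-time scale $\theta$ when the inputs take finitely many integer values and satisfy an aperiodicity condition. The derivative of mean system time then increases only by jumps, the jump at $p/q$ having size $e^{-q\kappa+o(q)}$ for an explicit rate $\kappa$. With cost $c/\theta$, the optimum is rational for a set of $c$ of density one, and in the interior of each locking interval the error is of the order of the step size. At an irrational optimum, with steps proportional to $n^{-\gamma}$, $1/2<\gamma\le1$ (and the usual gain condition if $\gamma=1$), we give a necessary and sufficient condition for a limit law in terms of the continued fraction of the optimum. If $\beta$ is its Liouville exponent, the normalized error is asymptotically normal for $\beta<\kappa$ and has no limit law for $\beta>\kappa$. For averaged iterates with $\gamma<1$, the transition occurs at $\beta=\gamma\kappa$.

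**Key Words.** Stochastic approximation, perturbation analysis, single-server queues, nonsmooth optimization, continued fractions.

## 1. Introduction

Infinitesimal perturbation analysis (IPA) allows a queue to be optimized while it runs. Consider a first-come first-served GI/G/1 queue with interarrival times $A_i$ and service times $\theta X_i$. The problem is

$$\min_\theta J(\theta)=\bar T(\theta)+C(\theta),$$

where $\bar T$ is the mean steady-state system time and $C$ is a known cost. Building on the estimator of Suri and Zazanis (Ref. 1), Fu (Ref. 2) updates $\theta$ after every busy period:

$$\theta_{n+1}=\big[\theta_n-a_n\tilde g_n\big]_{a'}^{b'},\qquad \tilde g=\sum_{i=1}^{\eta}\sum_{j=1}^{i}X_j+\eta\,C'(\theta).\tag{1}$$

Here $\eta$ is the number of customers in the busy period, $\tilde g_n$ is computed from the $n$th busy period, run at $\theta_n$, and the brackets denote projection. Fu proves convergence assuming, among other things, that $\bar T'$ and the first four moments of $\eta$ are continuous in $\theta$. He expects his conditions to hold for most reasonable queues.

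They fail on a dense set when the inputs are discrete, for instance when they are drawn from histograms of clock-rounded data. In this note, we ask what algorithm (1) does then. We assume finitely supported, aperiodic integer inputs, a smooth cost with $C''>0$, and an optimum $\theta_*$ at which customers sometimes wait. The algorithm still converges, but the way it converges depends on the arithmetic of $\theta_*$.

For $C=c/\theta$, the optimum is usually locked at a rational, and the error is then of order $a_n$ instead of $\sqrt{a_n}$ (Theorems 3.1 and 3.2). At an irrational optimum with continued-fraction convergents $p_k/q_k$, the exponent

$$\beta=\limsup_{k\to\infty}\frac{\log q_{k+1}}{q_k}$$

competes with a large-deviation rate $\kappa$ of the inputs. For $a_n=a_1n^{-\gamma}$ with $1/2<\gamma<1$, Theorems 4.1 and 4.2 give the following picture.

| | $(\theta_n-\theta_*)/\sqrt{a_n}$ | $\sqrt n\,(\text{average iterate}-\theta_*)$ |
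|---|---|---|
| $\beta<\gamma\kappa$ | normal limit | normal limit |
| $\gamma\kappa<\beta<\kappa$ | normal limit | not tight |
| $\beta>\kappa$ | no limit law | not tight |

Fu's convergence theorem was extended by Chong and Ramadge (Ref. 3) and by L'Ecuyer and Glynn (Ref. 4). Rates and limit laws were obtained by Tang, L'Ecuyer, and Chen (Ref. 5) and, recently, by Li, Liang, Chen, and Zhang (Ref. 6), under smoothness assumptions on the objective. The nonsmooth theory of Davis, Drusvyatskiy, and Jiang (Ref. 7) requires an active manifold, which does not exist here at an irrational optimum.

Two earlier papers are closest to ours. Shapiro and Wardi (Ref. 8) showed that atoms can make steady-state queueing performance nondifferentiable on a dense set. Bauer, Godrèche, and Luck (Ref. 9) showed that the probability that a two-step random walk stays below a line is a pure jump function of the slope, and they computed its jumps at the rationals. For two-point inputs, that probability is $1/E\eta$. The existence of dense jumps is therefore not new. Our contribution is to determine their effect on the optimum and on the algorithm, including the two sharp thresholds.

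The normal limits have the classical form of Fabian (Ref. 10) and of Polyak and Juditsky (Ref. 11). Non-normal limits for nonlinear regression functions appear in Kersting (Ref. 12). The exponent $\beta$ is borrowed from the theory of the almost Mathieu operator, where it competes with a Lyapunov exponent (Ref. 13).

## 2. IPA for Lattice Inputs

Let $A_i$ be the time from the $i$th arrival to the next. We assume the following throughout.

**(A1)** $\{X_i\}$ and $\{A_i\}$ are independent i.i.d. sequences taking finitely many positive integer values. The set $\mathcal S$ of possible pairs $(X,A)$ generates the group $\mathbb Z^2$.

The last condition holds, for example, if $A$ takes two consecutive values and the values of $X$ have no common factor. Put

$$\underline\theta=\frac{\min A}{\max X},\qquad b=\frac{EA}{EX}.$$

Nobody waits if $\theta\le\underline\theta$, and the queue is stable if $\theta<b$. The letter $K$ denotes constants that may change from line to line. A prime on $\bar T$ or $J$ denotes the **left** derivative.

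Let $U_k=\sum_{i\le k}X_i$, $V_k=\sum_{i\le k}A_i$, $S_k=\theta U_k-V_k$, and $M=\max_{k\ge0}S_k$. Then $\bar T=\theta EX+EM$. An arrival that coincides with the end of a busy period starts a new one, so $\eta=\min\{k\ge1:S_k\le0\}$. For $\theta<b$, Spitzer's identities (Ref. 14, Chapter VIII) state that

$$EM=\sum_{k\ge1}\frac{ES_k^+}{k},\qquad P(M=0)=\exp\Big(-\sum_{k\ge1}\frac{P(S_k>0)}{k}\Big).$$

Differentiating the first from the left, by monotone convergence, gives

$$\bar T'(\theta)=EX+\sum_{r\in\mathbb Q,\ r<\theta}\Delta(r),\qquad \Delta(r)=\sum_{k\ge1}\frac1kE[U_k;\,V_k=rU_k].\tag{2}$$

Write $m(\theta)=E\eta$, $g(\theta)=E\tilde g$, and $s(\theta)=E\tilde g^2$. Fu's identity for the mean of $\tilde g$ remains true at the jumps.

**Lemma 2.1.** For $0<\theta,\theta'<b$,

$$g(\theta)=m(\theta)J'(\theta),\qquad |\log m(\theta)-\log m(\theta')|\le|\bar T'(\theta)-\bar T'(\theta')|.$$

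**Proof.** Let $\tau$ be the first index at which $S_k=M$. The left derivative of $M$ is $U_\tau$, so $\bar T'=EX+EU_\tau$. Reversing the first $k$ steps shows that, for $f\ge0$,

$$E[f(U_k);\tau=k]=P(M=0)\,E[f(U_k);\eta>k].$$

Summing over $k\ge0$ with $f=1$ gives $m=1/P(M=0)$. With $f(u)=u$, it gives $\sum_kE[U_k;\eta>k]=mEU_\tau$. Hence

$$E\sum_{k=1}^\eta U_k=\sum_{k\ge0}E[U_{k+1};\eta>k]=m\bar T',$$

which is the first claim. The second follows by comparing Spitzer's second identity with (2), since $U_k\ge1$. $\square$

To describe the jumps, define

$$\kappa(\theta)=\max\{\lambda_1+\theta\lambda_2:\ Ee^{\lambda_1X+\lambda_2A}\le1\}.$$

The next proof uses the exponential tilting familiar from Green function estimates for random walks (Ref. 15).

**Lemma 2.2.** On $(\underline\theta,b)$, $\kappa$ is positive and continuous. For fractions $p/q\in(\underline\theta,b)$ in lowest terms:

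(i) $0<\Delta(p/q)\le\max X/(e^{q\kappa(p/q)}-1)$;

(ii) if $p/q\to\theta\in(\underline\theta,b)$ and $q\to\infty$, then $\log\Delta(p/q)=-q\kappa(\theta)+o(q)$.

**Proof.** Let $\pi_z$ be the probability of $z\in\mathcal S$. On the constraint set, each $\lambda\cdot z$ is bounded above. The vector $(1,\theta)$ is interior to the cone spanned by $\mathcal S$, so $\lambda\cdot(1,\theta)\le K-\varepsilon|\lambda|$ there for some $\varepsilon>0$. The maximum is therefore attained. At a maximizer $\lambda$ the constraint is active, and Lagrange's condition gives $t>0$ such that

$$w_z=t\pi_ze^{\lambda\cdot z}\quad\text{satisfy}\quad\sum_zw_z=t,\qquad\sum_zw_zz=(1,\theta).$$

The feasible point $\lambda=0$ satisfies this condition only when $\theta=b$, so $\kappa(\theta)>0$. Being finite and convex, $\kappa$ is continuous.

For the upper bound, take $\theta=p/q$, and let $\tilde P$ be the law with step probabilities $\pi_ze^{\lambda\cdot z}$. For each integer $l\ge1$,

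$$\sum_kP\big((U_k,V_k)=l(q,p)\big)=e^{-lq\kappa(\theta)}\sum_k\tilde P\big((U_k,V_k)=l(q,p)\big)\le e^{-lq\kappa(\theta)},$$

because $U_k$ is strictly increasing. Now sum over $l$ and use $U_k/k\le\max X$.

For the lower bound, let $p/q\to\theta$ and $q\to\infty$. The integer vector $(q,p)-\sum_z\lfloor qw_z\rfloor z$ has size $o(q)$. By (A1), it is an integer combination of $\mathcal S$ with coefficients $o(q)$. Thus $(q,p)=\sum_zN_zz$ with positive integers $N_z=qw_z+o(q)$. Put $k=\sum_zN_z\le q$. By Stirling's formula, the probability that the first $k$ steps contain each $z$ exactly $N_z$ times is

$$\exp\Big(-\sum_zN_z\log\frac{N_z}{k\pi_z}+o(q)\Big)=\exp\big(-q\kappa(\theta)+o(q)\big).$$

This is a lower bound for $\Delta(p/q)$, which proves (ii). For a fixed fraction, the same construction applied to $l(q,p)$ with $l$ large gives $\Delta(p/q)>0$. $\square$

## 3. Optimization

We first locate the optimum for the cost used in Corollary 4.1 of Ref. 2.

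**Theorem 3.1.** Let $C(\theta)=c/\theta$, $c>0$, and let $\theta_*(c)$ be the minimizer of $J$ on $(0,b)$.

(i) Each rational $r\in(\underline\theta,b)$ is optimal for a closed interval of costs of length $r^2\Delta(r)>0$. Each irrational in $(\underline\theta,b)$ is optimal for exactly one cost.

(ii) For a Borel set $H\subset(0,b)$ of irrationals, $\{c:\theta_*(c)\in H\}$ has Lebesgue measure $\int_H2\theta\bar T'(\theta)\,d\theta$.

(iii) As $c_1\to\infty$, the set of $c\le c_1$ with irrational optimum has measure $O(\sqrt{c_1})$.

**Proof.** The function $F(\theta)=\theta^2\bar T'(\theta)$ increases strictly from $0$ to $\infty$, since $\bar T\to\infty$ as $\theta\uparrow b$. We have $\theta_*(c)=\theta$ exactly when $F(\theta)\le c\le F(\theta+)$. By (2), the image of Lebesgue measure under $\theta_*(\cdot)$ is therefore

$$dF=2\theta\bar T'(\theta)\,d\theta+\sum_rr^2\Delta(r)\delta_r.$$

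This gives (i) and (ii), and it bounds the measure in (iii) by $2b\,\bar T(\theta_*(c_1))$.

Kingman's bound $EM\le\operatorname{Var}S_1/(2|ES_1|)$ gives $\bar T(b-\delta)\le K/\delta$. Comparing $J(\theta_*)$ with $J(b-\delta)$ yields $\bar T(\theta_*(c_1))\le K(1/\delta+c_1\delta)$ for small $\delta$. Take $\delta=c_1^{-1/2}$. $\square$

We now turn to algorithm (1), with a general cost. From here on, we also assume the following.

**(A2)** $C$ is three times continuously differentiable on $(0,b)$, with $C''>0$. The minimizer $\theta_*$ of $J$ exists, exceeds $\underline\theta$, and satisfies $0<a'<\theta_*<b'<b$.

**(A3)** $a_n=a_1n^{-\gamma}$ with $a_1>0$ and $1/2<\gamma\le1$, and $\theta_1\in[a',b']$.

There are three kinds of optimum:

- *locked*, when $J'(\theta_*)<0<J'(\theta_*+)$;
- *edge*, when $\theta_*$ is rational and one of these two derivatives is zero;
- *irrational*, in which case both derivatives are zero.

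For $C=c/\theta$, the first two correspond to the interiors and the endpoints of the intervals in Theorem 3.1(i).

On $[a',b']$ we have $|\tilde g|\le K\eta^2$ and $\eta(\theta)\le\eta(b')$, and $\eta(b')$ has a geometric tail. All moments of $\tilde g$ are thus uniformly bounded. On each sample path, $\eta(\theta)$ is left continuous and has right limits, and it is continuous at irrationals. By dominated convergence, the same is true of $m$, $g$, and $s$. Since $\theta_*>\underline\theta$, the one-sided limits of $\eta$ at $\theta_*$ are unbounded random variables. As $\tilde g\ge\eta^2/2-K\eta$, the variance of $\tilde g$ is bounded away from zero near $\theta_*$.

When $\theta_*$ is not locked, let $m_*$ and $\sigma^2>0$ be the limits of $m$ and $s$ at $\theta_*$, taken from a side on which $J'\to0$. Put

$$h=m_*C''(\theta_*),\qquad \nu=\begin{cases}0,&\gamma<1,\\1/a_1,&\gamma=1.\end{cases}$$

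The *gain condition* is $2h>\nu$; it is automatic if $\gamma<1$. Finally, write

$$e_n=\theta_n-\theta_*,\qquad Z_n=e_n/\sqrt{a_n},\qquad \xi_n=\tilde g_n-g(\theta_n).$$

The $\xi_n$ are martingale differences. We write $O(n^{-\infty})$, or $O(x^\infty)$ as $x\to0$, for a quantity that decays faster than every power.

**Lemma 3.1.**

(i) $P(|e_n|>\delta)=O(n^{-\infty})$ for every $\delta>0$.

(ii) $e_{n+1}=e_n-a_n\tilde g_n+\zeta_n$, where every absolute moment of $\zeta_n$ is $O(n^{-\infty})$.

(iii) If $\theta_*$ is not locked and $2h>\nu$, then every moment of $Z_n$ is bounded in $n$.

**Proof.** Projection does not increase $|e_{n+1}|$. For even $l\ge2$ and $\varepsilon>0$, the binomial expansion and Young's inequality give

$$Ee_{n+1}^l\le(1+l\varepsilon a_n)Ee_n^l-la_nE[e_n^{l-1}g(\theta_n)]+Ka_n^{1+l/2}.\tag{3}$$

We use Chung's lemma in the following form: if $u_n\ge0$ and $u_{n+1}\le(1-\mu a_n)u_n+Ka_n^{1+\tau}$ for large $n$, with $\tau>0$ and $\mu>\tau\nu$, then $u_n=O(a_n^\tau)$. It follows by induction from $a_{n+1}^\tau/a_n^\tau=1-\tau\nu a_n+o(a_n)$.

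Let $\mu_0=\min_{[a',b']}C''$. Since $m\ge1$ and $\bar T$ is convex, $e_ng(\theta_n)\ge\mu_0e_n^2$. Take $\varepsilon=\mu_0/2$, and fix $\tau_0\in(0,1/2]$ with $\tau_0\nu<\mu_0/2$. Then $Ee_n^l=O(a_n^{l\tau_0})$ for every even $l$, which gives (i).

For small fixed $\delta$, the projection acts only if $|e_n|>\delta$ or $a_n|\tilde g_n|>\delta$. Also $|\zeta_n|\le a_n|\tilde g_n|$. This gives (ii).

For (iii), choose $\varepsilon$ with $h-2\varepsilon>\nu/2$. We have $e_ng(\theta_n)\ge(h-\varepsilon)e_n^2$ when $|e_n|$ is small, and by (i) the complementary event contributes $O(n^{-\infty})$ to (3). Apply Chung's lemma with $\tau=l/2$ and $\mu=l(h-2\varepsilon)$. $\square$

**Theorem 3.2.** Under (A1)–(A3), $\theta_n\to\theta_*$ w.p.1. If $\theta_*$ is locked, then $Ee_n^2\asymp a_n^2$, whatever the value of $a_1$.

**Proof.** Convergence follows from Lemma 3.1(i) and the Borel–Cantelli lemma. The lower bound on $Ee_n^2$ follows from Lemma 3.1(i)–(ii) and the lower bound on the variance of $\tilde g$ near $\theta_*$.

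For the upper bound we use a last-exit decomposition, as in Ref. 16. There is $\delta>0$ such that $g\ge\delta$ to the right of $\theta_*$. Let $n_0=\lfloor n/2\rfloor$ and $Q_k=\sum_{i=n-k}^{n-1}a_i\xi_i$ for $1\le k\le n_0$. Here $a_n\le a_i\le2a_n$, so Burkholder's inequality gives $EQ_k^8\le Ka_n^8k^4$.

Suppose that $e_n>xa_n$, where $x>0$. A step ending to the right of $\theta_*$ satisfies $e_{i+1}\le e_i-a_i\tilde g_i$. If $k\le n_0$ is the smallest index with $e_{n-k}\le0$, it follows that

$$|Q_k|\ge\big(x-K+\delta(k-1)\big)a_n.$$

If there is no such index, then either $|Q_{n_0}|\ge(x+\delta n_0/2)a_n$ or $e_{n-n_0}\ge\delta n_0a_n/2$. Since $n_0a_n$ is bounded below, the latter event has probability $O(n^{-\infty})$. Hence, uniformly over large $x$,

$$P(e_n>xa_n)\le K\sum_{k\ge1}\frac{k^4}{(x+k)^8}+O(n^{-\infty})\le Kx^{-3}+O(n^{-\infty}).$$

As $e_n/a_n\le Kn$, integration gives $E(e_n^+)^2=O(a_n^2)$. The negative part is treated in the same way. $\square$

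## 4. Limit Laws for the GI/G/1 Problem

In this section, $\theta_*$ is not locked and $2h>\nu$. Put $\kappa=\kappa(\theta_*)$, and let $G$ be a centered normal variable with variance

$$v=\sigma^2/(2h-\nu).$$

For irrational $\theta_*$, let $r_k=p_k/q_k$ be its convergents, and put $d_k=|\theta_*-r_k|$ and $j_k=\Delta(r_k)$. We use three standard facts (Ref. 17): $d_k$ decreases strictly; every fraction with $|\theta_*-p/q|<1/(2q^2)$ is a convergent; and

$$\frac1{2q_kq_{k+1}}<d_k<\frac1{q_kq_{k+1}}.\tag{4}$$

For small $x>0$, let $r[x]$ be the first convergent with $d_k\le x$. In the edge case, let $r[x]=\theta_*$. Although the jumps are dense, only one of them matters at each scale.

**Lemma 4.1.** The sum of $\Delta(r)$ over $r\ne r[x]$ with $|r-\theta_*|\le x$ is $O(x^\infty)$.

**Proof.** Let $r=p/q$ be such a fraction, and suppose that $\theta_*$ is irrational. If $r$ is not a convergent, then $x\ge1/(2q^2)$. If $r$ is a convergent later than $r[x]=r_k$, then $x\ge d_k>1/(2q_{k+1}^2)\ge1/(2q^2)$. In the edge case, $x\ge1/(q_*q)$, where $q_*$ is the denominator of $\theta_*$. In all cases $q\ge x^{-1/2}/K$. There are $O(q)$ numerators for each $q$, so Lemma 2.2(i) gives the claim. $\square$

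At iteration $n$, put $x_n=a_n^{1/3}$ and call $r[x_n]$ the *active* rational. Its normalized jump and normalized distance are

$$B_n=\Delta(r[x_n])/\sqrt{a_n},\qquad w_n=|r[x_n]-\theta_*|/\sqrt{a_n}.$$

Let $\chi=+1$ or $-1$ according as it lies to the right or left of $\theta_*$. In the edge case, let $\chi=+1$ if $J'(\theta_*)=0$, and $\chi=-1$ otherwise. We call $\theta$ *beyond* $r[x_n]$ if $\chi=+1$ and $\theta>r[x_n]$, or if $\chi=-1$ and $\theta\le r[x_n]$.

**Lemma 4.2.** Let $n\to\infty$ along any sequence of indices.

(i) If $B_n/(1+w_n)\to0$, then $Z_n\Rightarrow G$.

(ii) If $B_n\to\infty$, $w_n\to0$, and $\chi$ is constant, then $Z_n\Rightarrow-\chi|G|$.

(iii) If $\liminf B_n>0$ and $w_n\to1$, then the full sequence $Z_1,Z_2,\ldots$ does not converge in distribution to $G$.

**Proof.** *Step 1: the local drift.* Let $t_n=\sum_{i<n}a_i$. Fix $L>0$, and put

$$W=\{i<n:t_n-t_i\le L\},\qquad n'=\min W,\qquad\langle Y\rangle=\sum_{i\in W}a_iEY_i.$$

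On $W$ we have $a_n\le a_i\le K_La_n$. Lemma 3.1(iii) therefore gives $P(|e_i|>x_n)=O(n^{-\infty})$. Let $I_i$ indicate that $\theta_i$ is beyond $r[x_n]$. By (2) and Lemmas 2.1 and 4.1,

$$\frac{g(\theta_i)}{\sqrt{a_i}}=hZ_i+\chi R_i+\epsilon_i,\qquad R_i=\frac{m(\theta_i)\Delta(r[x_n])}{\sqrt{a_i}}I_i,$$

where

$$K_L^{-1}B_nI_i\le R_i\le KB_nI_i.\tag{5}$$

Put $\delta_i=E|\epsilon_i|+E|s(\theta_i)-\sigma^2|$. In the irrational case, $m$ and $s$ are continuous at $\theta_*$, so $\delta_i=o(1)$ uniformly on $W$. In the edge case, they have the required limits from one side only, and $\delta_i\le o(1)+KE[(1+|Z_i|)I_i]$.

Let $\alpha=h-\nu/2$ and $\mathcal Lf(z)=-\alpha zf'(z)+\tfrac12\sigma^2f''(z)$. We have $\sqrt{a_i/a_{i+1}}=1+\nu a_i/2+o(a_i)$. By Lemma 3.1, the increment $Z_{i+1}-Z_i$ thus has conditional mean $\nu a_iZ_i/2-\sqrt{a_i}\,g(\theta_i)$ and conditional second moment $a_is(\theta_i)$, both up to $o(a_i)$ in $L^1$. Its third absolute moment is $O(a_i^{3/2})$. Taylor's formula gives

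$$Ef(Z_{i+1})-Ef(Z_i)=a_iE[\mathcal Lf(Z_i)-\chi f'(Z_i)R_i]+O(a_i\delta_i)+o(a_i),\tag{6}$$

uniformly over $f$ with uniformly bounded first three derivatives.

Summing (6) with $f(z)=z$, and using (5), we obtain

$$\langle R\rangle\le K_L,\qquad\langle I\rangle\le K_L/B_n.\tag{7}$$

In the edge case $B_n\to\infty$, so (7) and the Cauchy–Schwarz inequality give $\sum_Wa_i\delta_i\to0$. In both cases, then, the errors in (6) sum to $o(1)$ over $W$.

*Step 2: test functions.* Fix real $\omega$ and $\psi$, and define

$$\omega_i=\omega e^{-\alpha(t_n-t_i)},\qquad u_i(z)=\cos(\omega_iz+\psi)\,e^{-v(\omega^2-\omega_i^2)/2}.$$

Since $\sigma^2=2\alpha v$, differentiation in $t_i$ shows that $u_{i+1}-u_i=-a_i\mathcal Lu_{i+1}+O(a_i^2(1+z^2))$. Apply (6) with $f=u_{i+1}$ and sum over $W$. This gives

$$E\cos(\omega Z_n+\psi)=e^{-v\omega^2/2}\cos\psi-\chi\sum_{i\in W}a_iE[u_{i+1}'(Z_i)R_i]+O(e^{-\alpha L})+o(1).\tag{8}$$

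The term $O(e^{-\alpha L})$ comes from $Eu_{n'}(Z_{n'})$. Its constant does not depend on $L$, because $\sup_iE|Z_i|<\infty$.

*Step 3: part (i).* If $I_i=1$, then $|Z_i|\ge w_n/K_L$. By (5) and Markov's inequality, $ER_i\le K_LB_n/(1+w_n)\to0$. Let $n\to\infty$ and then $L\to\infty$ in (8), with $\psi=0$ and $\psi=\pi/2$. This gives convergence of characteristic functions.

*Step 4: part (ii).* Take $\chi=+1$; the other case is symmetric. Fix $\varepsilon>0$. For large $n$, $Z_i>\varepsilon$ implies $I_i=1$. By (7), $\langle\mathbf 1\{Z>\varepsilon\}\rangle\to0$ for every $L$.

Let $\phi$ be smooth and convex, with $\phi=0$ on $(-\infty,\varepsilon]$ and $\phi'=1$ on $[2\varepsilon,\infty)$. By Cauchy–Schwarz, $\langle\phi(Z)+|\mathcal L\phi(Z)|\rangle\to0$ for every $L$. Using the window of length $L+1$, we can therefore choose $n''<n'$ in that window with $E\phi(Z_{n''})\to0$. Summing (6) from $n''$ gives

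$$E\phi(Z_n)+\sum_{i=n''}^{n-1}a_iE[\phi'(Z_i)R_i]\to0.$$

Both terms are nonnegative. Hence $P(Z_n>3\varepsilon)\to0$ and $\langle R\,\mathbf 1\{Z\ge2\varepsilon\}\rangle\to0$.

Now take $\psi=0$, so that $|u_{i+1}'(z)|\le K\min(1,|z|)$. Since $R_i=0$ unless $Z_i>0$, the sum in (8) is at most $K\varepsilon\langle R\rangle+o(1)$ in absolute value. Let $n\to\infty$, then $\varepsilon\to0$, and then $L\to\infty$. We obtain $E\cos\omega Z_n\to e^{-v\omega^2/2}$, that is, $|Z_n|\Rightarrow|G|$. Since the positive part of $Z_n$ vanishes in probability, $Z_n\Rightarrow-|G|$.

*Step 5: part (iii).* Suppose that the full sequence converges to $G$. Then $EZ_i\to0$ by uniform integrability, and (6) with $f(z)=z$ gives $\langle R\rangle\to0$. However, $\chi Z_i>2$ implies $I_i=1$ for large $n$. By (5), $\langle R\rangle\ge K_L^{-1}B_n\big(LP(G>2)+o(1)\big)$, a contradiction. $\square$

These lemmas yield the main theorem.

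**Theorem 4.1.** Assume (A1)–(A3) and, if $\gamma=1$, the gain condition $2ha_1>1$.

(i) At an edge optimum, $Z_n\Rightarrow-\chi|G|$.

(ii) At an irrational optimum, $Z_n$ converges in distribution if and only if

$$q_kq_{k+1}\,\Delta(p_k/q_k)\to0.\tag{9}$$

The limit is then $G$.

(iii) At an irrational optimum, (9) holds if $\beta<\kappa$ and fails if $\beta>\kappa$. In the latter case, $Z_n\Rightarrow G$ along one subsequence, while along another $Z_n$ converges to $|G|$ or to $-|G|$.

**Proof.** Part (i) is Lemma 4.2(ii), with $w_n=0$.

Let $\theta_*$ be irrational. By (4), condition (9) says that $j_k/d_k\to0$. If it holds, then $B_n/w_n\to0$, and Lemma 4.2(i) applies.

Whether or not (9) holds, $G$ is a subsequential limit. To see this, let $n$ be the first index with $x_n<d_{k-1}$, so that $x_n\sim d_{k-1}$ as $k\to\infty$. The active rational has denominator at least $q_k>(2d_{k-1})^{-1/2}$. Its jump is therefore $O(x_n^\infty)$, and $B_n\to0$.

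We shall choose other indices by the following observation. Since $d_{k-1}>1/(2q_k^2)$, for fixed $\delta>0$ and large $k$,

$$d_k\le x_n\ \text{ and }\ a_n\le e^{-\delta q_k}\quad\Longrightarrow\quad r[x_n]=r_k.\tag{10}$$

Suppose that (9) fails, so that $j_k\ge\varepsilon d_k$ along a subsequence. Choose $n$ with $\sqrt{a_n}\sim d_k$. Since $j_k$ is exponentially small in $q_k$, (10) applies. Thus $w_n\to1$ and $\liminf B_n>0$. By Lemma 4.2(iii), the full sequence does not converge to $G$. As $G$ is a subsequential limit, there is no limit law. This proves (ii).

By (4) and Lemma 2.2(ii), for each fixed $\tau>0$,

$$\log(j_k/d_k^\tau)=\tau\log q_{k+1}-\kappa q_k+o(q_k).\tag{11}$$

Take $\tau=1$. If $\beta<\kappa$, then $j_k/d_k\to0$. If $\beta>\kappa$, then $j_k/d_k\to\infty$ along a subsequence, which we may take to lie on one side of $\theta_*$. Choose $n$ with $a_n\sim j_kd_k$. Again (10) applies, and

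$$B_n\sim\sqrt{j_k/d_k}\to\infty,\qquad w_n\sim\sqrt{d_k/j_k}\to0.$$

Lemma 4.2(ii) gives the half-normal limit. $\square$

The variance $v$ involves $C''$ alone, with no contribution from the curvature of $\bar T$. Indeed, Lemma 4.1 shows that (9) implies $\bar T''(\theta_*)=0$.

The average $\bar\theta_n=n^{-1}\sum_{i\le n}\theta_i$ is sensitive to smaller jumps than the last iterate is.

**Theorem 4.2.** Assume (A1)–(A3), with $\gamma<1$ and $\theta_*$ irrational.

(i) If $\beta<\gamma\kappa$, then $\sqrt n(\bar\theta_n-\theta_*)\Rightarrow N(0,\sigma^2/h^2)$.

(ii) If $\beta>\gamma\kappa$, then $\sqrt n(\bar\theta_n-\theta_*)$ is not tight.

**Proof.** Put $D(\theta)=\bar T'(\theta)-\bar T'(\theta_*)$. By Lemma 2.1, $|m(\theta)-m_*|\le K|D(\theta)|$. Hence

$$g(\theta)=h(\theta-\theta_*)+\tilde m(\theta)D(\theta)+O((\theta-\theta_*)^2),$$

where $\tilde m(\theta)=m(\theta)+O(|\theta-\theta_*|)$ is bounded, and is at least $1/2$ near $\theta_*$.

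We have $\tilde g_i=(e_i-e_{i+1}+\zeta_i)/a_i$. Summation by parts and Lemma 3.1 give $E|\sum_{i\le n}\tilde g_i|=O(n^{\gamma/2})$. Also $\sum_{i\le n}Ee_i^2=O(n^{1-\gamma})$. Both quantities are $o(\sqrt n)$, so

$$h\sum_{i\le n}e_i=-\sum_{i\le n}\xi_i-\sum_{i\le n}\tilde m(\theta_i)D(\theta_i)+o_P(\sqrt n).\tag{12}$$

The $\xi_i$ have bounded moments, and their conditional variances tend to $\sigma^2$ w.p.1. The martingale central limit theorem gives $n^{-1/2}\sum_{i\le n}\xi_i\Rightarrow N(0,\sigma^2)$.

(i) Choose $\tau\in(1/\gamma,2)$ with $\tau\beta<\kappa$. By (11), $j_k\le d_k^\tau$ for large $k$. Lemma 4.1 then gives $|D(\theta)|\le K|\theta-\theta_*|^\tau$. The last sum in (12) has $L^1$ norm $O(n^{1-\gamma\tau/2})=o(\sqrt n)$, and the claim follows.

(ii) Choose $\tau\in(1,1/\gamma)$ with $\tau\beta>\kappa$. By (11), $j_k\ge d_k^\tau$ along a subsequence. There, $y_k=\max(j_k,d_k)$ satisfies $y_k^\tau\le j_k$ for large $k$. Choose $\tau'\in(\gamma\tau,1)$ and an even $n$ with $\sqrt{a_n}\sim y_k^{\tau'}$. Then

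$$n^{-1/2}\asymp y_k^{\tau'/\gamma}=o(j_k).\tag{13}$$

By (10), $r_k$ is active at every $i\in(n/2,n]$. Moreover, $B_i$ and $w_i$ are $O(y_k^{1-\tau'})$. Lemma 4.2(i) holds along any sequence of indices, so $P(\theta_i\text{ is beyond }r_k)\to1/2$ uniformly over these $i$.

Let $\Phi$ be the fraction of these indices at which $\theta_i$ is beyond $r_k$. Then $0\le\Phi\le1$ and $E\Phi\to1/2$, so $P(\Phi\ge1/4)\ge1/3-o(1)$. With probability tending to one, $|e_i|\le x_n$ for all these $i$. On the intersection of the two events, Lemma 4.1 gives

$$\Big|\sum_{n/2<i\le n}\tilde m(\theta_i)D(\theta_i)\Big|\ge\frac{nj_k}{16}-o(1).$$

By (13), the right side is of larger order than $\sqrt n$. Subtracting (12) at $n/2$ from (12) at $n$ shows that $n^{-1/2}\sum_{n/2<i\le n}e_i$ is not tight. Hence neither is $\sqrt n(\bar\theta_n-\theta_*)$. $\square$

For Fu's cost, we obtain the following.

**Corollary 4.1.** Let $C(\theta)=c/\theta$. Assume (A1) and (A3) with $\gamma<1$, and let the projection interval be as in (A2).

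(i) For almost every $c$ with $\theta_*(c)>\underline\theta$, either the optimum is locked and $Ee_n^2\asymp a_n^2$, or it is irrational and both normal limits hold with $h=2c\,m(\theta_*)/\theta_*^3$. Each alternative occurs on a set of positive measure.

(ii) Every subinterval of $(\underline\theta,b)$ contains optima, for suitable $c$, in each of the regimes $\beta<\gamma\kappa$, $\gamma\kappa<\beta<\kappa$, and $\beta>\kappa$.

**Proof.** There are countably many edge costs. An irrational with $\beta>0$ is a Liouville number, and such numbers form a null set. Part (i) now follows from Theorems 3.1, 3.2, 4.1, and 4.2.

For (ii), finitely many partial quotients confine $\theta_*$ to an interval on which $\kappa(\cdot)$ is as nearly constant as we wish. The remaining ones can be chosen to give any prescribed value of $\beta$. Theorem 3.1(i) supplies the cost. $\square$

As an illustration, let $X=1$, and let $A$ equal $1$ or $2$ with equal probabilities. Then $(\underline\theta,b)=(1,3/2)$ and

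$$\kappa(\theta)=\log2+(\theta-1)\log(\theta-1)+(2-\theta)\log(2-\theta).$$

At $\theta=4/3$, the walk $3S_k$ has steps $+1$ and $-2$, and

$$\Delta(4/3)=\sum_{l\ge1}\binom{3l}{l}8^{-l}=\frac3{\sqrt5}.$$

The walk reaches level $l\ge1$ with probability $((\sqrt5-1)/2)^l$, and it then visits that level $1+3/\sqrt5$ times on average. So (2) gives $\bar T'(4/3)=3+4/\sqrt5$. With cost $c/\theta$, the optimum is exactly $4/3$ for all $c$ between $\frac{16}9(3+4/\sqrt5)\approx8.51$ and $\frac{16}9(3+7/\sqrt5)\approx10.90$. For $c$ strictly between these values and any steps $a_1/n$, the mean squared error is of order $n^{-2}$, against the usual $n^{-1}$ for smooth problems.

## 5. Conclusions

For finitely supported aperiodic lattice inputs, the busy-period algorithm converges without Fu's continuity assumptions, but it behaves differently from its smooth counterpart. With cost $c/\theta$, most optima are rational and are approached at the square of the usual rate. At an irrational optimum, a very good rational approximation acts for a long time as a reflecting barrier. Whether this happens infinitely often is decided by condition (9). Averaging lowers the threshold from $\kappa$ to $\gamma\kappa$, so it can fail even where $J$ is twice differentiable and the last iterate is asymptotically normal.

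These results are asymptotic, and on a fine lattice they may take effect only after very long runs. The costs at which the normal limits fail at an irrational optimum form a null set. We have not settled the boundary case $\beta=\gamma\kappa$ for averaging, and we have not treated unbounded inputs or vector parameters.
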